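# Minimum control sets of grid graphs in three and higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes of a $d$-dimensional grid must be actuated (measured) to make its Laplacian dynamics controllable (observable). The largest eigenvalue multiplicity $\mu$ is a lower bound, and the minimum is known for planar grids. For every grid we determine the minimum up to a factor depending only on $d$, in terms of the pairwise greatest common divisors of the sides. We then prove that it is exactly $\mu$ for every three-dimensional grid whose $\mu$ exceeds an absolute constant. The same equality holds in any dimension if the smallest of these divisors is large compared with the logarithm of the largest and, for odd $d$, no side has an odd prime factor at most $d$. We also list, in every dimension, the grids that are controllable from one node.

## I. Introduction

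Linear systems driven by the Laplacian of a grid describe consensus on a lattice, quantum walks and discretized diffusion. A basic design problem is to control or observe such a system from as few nodes as possible. Let $c(G)$ be the minimum number of nodes for a graph $G$, and let $\mu(G)$ be the largest multiplicity of a Laplacian eigenvalue. If each input may act on all nodes with arbitrary weights, then $\mu(G)$ inputs are necessary and sufficient [7]. If each input acts on one node, this gives only $c(G)\ge\mu(G)$, and for general state matrices the minimum is NP-hard to compute [6].

Paths and cycles were analyzed in [2], circulant networks in [4], and Cartesian products in [5]. Notarstefano and Parlangeli [1] gave an arithmetic controllability test for *simple* grids, whose eigenvalues are all distinct. For the other grids they gave a determinant test for each multiple eigenvalue, together with a decomposition into sub-grids called bricks. These tests do not say which grids are simple or how many nodes a general grid needs. Li, Zhang, Liu, Zou and Hu [3] determined $c(G)$ for all planar grids and cylinders, using the classification of vanishing sums of four cosines. Xie, Zhao and Zhao [8] bounded the eigenvalue multiplicities of $d$-dimensional discrete tori with equal sides. We know of no earlier determination of $c(G)$, or of its order of magnitude, for general grids with $d\ge3$.

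The paper makes three contributions. Let $G$ have sides $n_1,\dots,n_d$, and put $g_{k\ell}=GCD(n_k,n_\ell)$.

First, we characterize the simple grids in every dimension. This turns the spectral hypothesis of the test in [1] into an arithmetic one.

Second, for every grid we give an explicit control set that is optimal up to a factor depending only on $d$. Its size has order
$$\Gamma=\max_M\prod_{\{k,\ell\}\in M}g_{k\ell},$$
where $M$ ranges over the matchings (sets of disjoint pairs) of $\{1,\dots,d\}$.

Third, as our main result, we prove $c(G)=\mu(G)$ in each of the following cases:

- $d=3$ and $\mu(G)$ exceeds an absolute constant (Theorem 6.3);
- $\min g_{k\ell}\ge C_d\log(2\max g_{k\ell})$ for a suitable constant $C_d$, and either $d$ is even or no side has an odd prime factor at most $d$ (Theorem 5.2).

For instance, a large $n\times n\times n$ grid needs exactly $3n-3$ nodes if $3\nmid n$, and $5n+O(1)$ nodes if $6\mid n$. We do not prove the equality for all grids, and we do not compute the constants.

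In the plane, one frequency separates the modes of each eigenspace, so a segment of a side is a minimum control set. This fails for $d\ge3$, where many large eigenspaces of different shapes must be determined by the same $\mu(G)$ nodes. We use eigenvectors supported on diagonals to move nodes without changing their number.

Section II sets up the problem, and Section III treats simple grids. Section IV describes the eigenspaces of general grids. Sections V and VI contain the results in arbitrary dimension and in dimension three. The Appendix states the published results that we use.

*Notation.* Constants $C$ and those implicit in $O(\cdot)$ depend only on $d$, and $C$ may change from line to line. The imaginary unit is $\mathrm i$. We write $\gamma=\min_{k\ne\ell}g_{k\ell}$, $r=\lfloor d/2\rfloor$ and $N=n_1\cdots n_d$.

## II. Problem set-up and analysis tools

### A. Grid graphs and induced systems

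Let $G=P_{n_1}\Box\cdots\Box P_{n_d}$, $d\ge2$, be a Cartesian product of paths. Its nodes are $i=[i_1,\dots,i_d]$ with $1\le i_\ell\le n_\ell$, and its Laplacian is $L$. For a node set $S$, let $B$ have as columns the canonical vectors indexed by $S$. We call $S$ a *control set* if $\dot\xi=-L\xi+Bu$ is controllable. As $L$ is symmetric, this is equivalent to observability from $S$, so every result below applies to both properties.

### B. Eigenvectors and the PBH test

Put
$$A_n=\{2\cos(k\pi/n):0\le k<n\},\qquad B_n=A_n\setminus\{2\},\qquad p_j(2\cos\theta)=\frac{\cos((j-\frac12)\theta)}{\cos(\theta/2)}.$$
For $j\ge1$, $p_j$ is a monic polynomial of degree $j-1$. These are the polynomials of [1] after a change of variable. The eigenspace $V_t$ of $L$ for the eigenvalue $2d-t$ has the orthogonal basis of *modes*
$$\phi_x(i)=\prod_\ell p_{i_\ell}(x_\ell),\qquad x\in X_t=\Big\{x\in\prod_\ell A_{n_\ell}:\sum_\ell x_\ell=t\Big\}.$$
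We write $x_\ell=2\cos\theta_\ell$ with $0\le\theta_\ell<\pi$. The solutions of $x_k+x_\ell=0$ are the pairs $(u,-u)$ with $u\in B_{g_{k\ell}}$.

On $A_n$ we have $p_{1-j}=p_j=p_{j+2n}$. Thus eigenvectors extend to $\mathbb Z^d$, and each point of $\mathbb Z^d$ folds onto a node at which all eigenvectors take the same values. We identify a point with its node.

Since $p_1=1$ and $x_1,\dots,x_{d-1}$ determine $x\in X_t$, the modes of $V_t$ restrict on the face $i_d=1$ to distinct modes of that face. In particular, restriction to this face is injective on $V_t$.

Let $V_t(S)$ be the subspace of $V_t$ vanishing on $S$. Let $\mathcal F(S)$ be the span of the polynomials $\prod_\ell p_{i_\ell}(x_\ell)$, $i\in S$.

**Lemma 2.1 (Basic properties).**

1. $S$ is a control set if and only if $V_t(S)=0$ for all $t$. Hence $c(G)\ge\mu(G)$.
2. $\dim V_t(S)$ is the codimension of $\mathcal F(S)|_{X_t}$ in $\mathbb R^{X_t}$.
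3. $\dim V_t(S)$ is unchanged if $t$ is replaced by an algebraic conjugate.
4. If $v$ is a combination of $m$ modes, then $v(i)^2\le2^dm\|v\|^2/N$ at every node.

*Proof.* Statement 1 is the Popov–Belevitch–Hautus (PBH) test. Statement 2 compares the row and column ranks of $(\phi_x(i))_{i\in S,x\in X_t}$. Statement 3 holds because $L$ and $B$ are integer matrices. The squared entries of a normalized mode are at most $2^d/N$, so statement 4 follows by Cauchy–Schwarz. ∎

## III. Controllability and observability of simple grid graphs

We start with the grids for which one node is enough. The planar case is covered by [3].

**Theorem 3.1 (Simple grids).** The grid $G$ is simple if and only if

1. its sides are pairwise coprime, and
2. there are no $k\ne\ell$ with $3\mid n_k$ and $GCD(n_\ell,10)>1$.

It is controllable from the single node $i$ if and only if these conditions hold and $GCD(2i_\ell-1,n_\ell)=1$ for all $\ell$.

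*Proof.* A common factor of two sides gives a repeated eigenvalue through $2+u=u+2$ with $u\in B_{g_{k\ell}}$. If condition 2 fails, one of the identities $-1+2=1+0$ and $2+2\cos\frac{2\pi}5=1+2\cos\frac\pi5$ gives a repeated eigenvalue.

Assume both conditions, and suppose that $x\ne x'$ lie in one $X_t$. Each difference $x_\ell-x'_\ell$ lies in $\mathbb Q(e^{\mathrm i\pi/n_\ell})\cap\mathbb Q(e^{\mathrm i\pi n_\ell/N})=\mathbb Q$. The rational elements of $A_n$ are $2$, together with $0$ if $2\mid n$ and $\pm1$ if $3\mid n$. By (A2), two irrational elements can have a nonzero rational difference only if $5\mid n$, and that difference is $\pm1$.

At least two of the differences are nonzero, and the corresponding sides share a factor with $30$. By conditions 1 and 2, none of these sides is divisible by $3$. So there are exactly two of them, an even one prime to $15$ and an odd multiple of $5$. Their differences are $\pm2$ and $\pm1$, which cannot cancel. Hence $G$ is simple.

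The last statement follows from Lemma 2.1, since $p_j$ has a zero in $A_n$ exactly when $GCD(2j-1,n)>1$. This is the node condition of [1], [2]. ∎

## IV. Eigenstructure of general grid graphs

In this section we split each $X_t$ into a bounded number of elementary pieces, reduce the problem to a brick, and describe the eigenvectors supported on diagonals. Vanishing sums of roots of unity were used to study multiplicities in [3] and [8].

### A. Decomposition of the eigenspaces

Let $Q$ be the product of the primes up to $4d$. Any $x,x'\in X_t$ satisfy
$$\sum_\ell\big(e^{\mathrm i\theta_\ell}+e^{-\mathrm i\theta_\ell}-e^{\mathrm i\theta'_\ell}-e^{-\mathrm i\theta'_\ell}\big)=0.\tag{1}$$
Call two terms *equivalent* if they have the same $Q$th power. Splitting (1) into minimal vanishing subsums and applying (A1), we see that every equivalence class sums to zero.

**Lemma 4.1 (Pieces).** Each $X_t$ is a union of at most $C_1=C_1(d)$ sets, called pieces. A piece comes with disjoint *blocks* $J\subset\{1,\dots,d\}$, $|J|\ge2$, such that on the piece:

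1. the coordinates outside the blocks are constant;
2. each block satisfies $\sum_{\ell\in J}e^{\mathrm i\epsilon_\ell\theta_\ell}=0$ for fixed signs $\epsilon_\ell$, and hence $\sum_{\ell\in J}x_\ell=0$;
3. the coordinates of a block $J$ are functions of $x_\ell$, $\ell=\max J$, and $x_\ell$ takes at most $Qg_{k\ell}$ values for every other $k\in J$.

*Proof.* Fix $x'\in X_t$. Let $\Omega$ be the set of $\theta\in[0,\pi)$ for which $e^{\mathrm iQ\theta}$ is $\pm1$ or one of the numbers $e^{\pm\mathrm iQ\theta'_\ell}$. Then $|\Omega|\le C$.

Given $x\in X_t$, group the indices with $\theta_\ell\notin\Omega$ into blocks according to the value of $\cos Q\theta_\ell$. For suitable signs, the numbers $e^{\mathrm i\epsilon_\ell\theta_\ell}$ of a block form a full equivalence class in (1). They therefore sum to zero, and their ratios are $Q$th roots of unity.

Define a piece by fixing the blocks, the signs, these ratios and the angles that lie in $\Omega$. The number of choices is bounded. For $k,\ell$ in one block, $Q\theta_\ell/\pi$ lies in $n_k^{-1}\mathbb Z\cap n_\ell^{-1}\mathbb Z=g_{k\ell}^{-1}\mathbb Z$, which gives the count in statement 3. ∎

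The last two indices of the blocks form the *matching of the piece*. Put
$$\mathcal T=\{0\}\quad(d\text{ even}),\qquad \mathcal T=\{0\}\cup\bigcup_\ell A_{n_\ell}\quad(d\text{ odd}).$$
A piece with $r$ blocks forces $t\in\mathcal T$. The matching of any other piece can be enlarged by a pair, so that piece has at most $C\Gamma/\gamma$ points. Hence
$$|X_t|\le C\Gamma/\gamma\qquad(t\notin\mathcal T).\tag{2}$$
If $d\le3$ and $t\notin\mathcal T$, there are no blocks and $|X_t|\le C$.

We also use the node set $\Lambda(X_t)$ of lexicographic standard monomials, defined in (A3). It has $|X_t|$ elements. Since it is closed under decreasing a coordinate, $\mathcal F(\Lambda(X_t))$ is the span of these monomials. Thus $V_t(\Lambda(X_t))=0$.

**Lemma 4.2 (Nesting in odd dimension).** Let $d$ be odd, and suppose that no side has an odd prime factor at most $d$. Let $t\in\mathcal T$. Then every $x\in X_t$ consists of one coordinate equal to $t$ and $r$ pairs of opposite coordinates. Moreover, $\Lambda(X_t)\subset\Lambda(X_2)$.

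*Proof.* The first claim follows an argument in [8, Proposition 4.1]. For odd $j\le d$, the map $e^{\mathrm i\pi/N}\mapsto e^{\mathrm ij\pi/N}$ defines a field automorphism. On $\mathcal T$ it acts as the odd monic polynomial of degree $j$ that sends $2\cos\theta$ to $2\cos j\theta$. Apply it to $\sum x_\ell=t$. By induction on $j$, the odd power sums of $x_1,\dots,x_d,-t$ vanish up to degree $d$. This list and its negative then have the same first $d+1$ power sums, so they coincide as multisets. As $d+1$ is even, the list splits into opposite pairs.

Now let $t\ne2$. The list does not contain $-2$, so no coordinate of $x$ equals $2$. Map $X_t$ into $X_2$ by replacing the last coordinate that equals $t$ with $2$. For every $k$, two points agree in their last $k$ coordinates if and only if their images do. The recursion (A3) depends only on these agreements and is monotone under inclusion. The second claim follows. ∎

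### B. Reduction to a brick

**Proposition 4.3 (Reduction).** Let $G_0$ be the grid with sides $m_\ell=GCD(n_\ell,Q\prod_{k\ne\ell}n_k)$. Then $\mu(G)=\mu(G_0)$ and $c(G)\le c(G_0)$.

*Proof.* Let $x,x'\in X_t$ with $x_\ell\notin A_{m_\ell}$. Then $Qn_k\theta_\ell\notin\pi\mathbb Z$ for all $k\ne\ell$. So the class of $e^{\mathrm i\theta_\ell}$ in (1) contains no term from another direction and no conjugate pair. Since it sums to zero, $\theta_\ell=\theta'_\ell$.

Thus, on $X_t$, each coordinate either stays in $A_{m_\ell}$ or is a constant outside it. Replacing these constants by $2$ embeds $X_t$ into one of the corresponding sets for $G_0$. As $A_{m_\ell}\subset A_{n_\ell}$, this gives $\mu(G)=\mu(G_0)$.

Take a control set of $G_0$, and modify each coordinate $j=i_\ell$ of each of its nodes as follows. Put $a=GCD(2j-1,m_\ell)$. Since $(2j-1)/a$ is prime to $4m_\ell/a$, the Chinese remainder theorem gives $j'\equiv j\pmod{2m_\ell}$ with $(2j'-1)/a$ prime to $n_\ell$. Then $p_{j'}=p_j$ on $A_{m_\ell}$. Also $GCD(2j'-1,n_\ell)=a$, so every zero of $p_{j'}$ in $A_{n_\ell}$ lies in $A_{m_\ell}$.

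The matrix $(\phi_x(i))$ for the new nodes and $X_t$ therefore differs only by nonzero row factors from the matrix for the old nodes and the embedded set. Hence it has full column rank. ∎

The brick $G_0$ has the same numbers $g_{k\ell}$ as $G$, and $m_\ell\le Q\prod_{k\ne\ell}g_{k\ell}$. In proving $c(G)=\mu(G)$ we may therefore pass to $G_0$ and assume
$$N\le C\,(\max g_{k\ell})^{d(d-1)}.\tag{3}$$

### C. Eigenvectors supported on diagonals

Consider a planar grid whose sides have greatest common divisor $q\ge2$, and let $\Psi$ be its eigenspace $V_0$. Write $\langle a\rangle\in\{0,\dots,q\}$ for the distance from an integer $a$ to $2q\mathbb Z$. The *labels* of $[i,j]$ are $\langle\sigma\rangle$ and $\langle\tau\rangle$, where
$$\sigma=i+j-1,\qquad\tau=j-i.$$
The unordered pair of labels is invariant under folding. The two labels have opposite parity, and every such pair occurs.

**Lemma 4.4 (Diagonal basis).** The space $\Psi$ consists of the functions
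$$(-1)^j\big(F(\sigma)+F(\tau)\big),\qquad F:\mathbb Z\to\mathbb R\text{ odd and }2q\text{-periodic}.\tag{4}$$
It has a basis $\psi_1,\dots,\psi_{q-1}$ in which $\psi_s$ is $\pm1$ at the nodes with a label $s$ and zero elsewhere. A given label occurs at a fraction at most $2/q$ of the nodes, and a given pair of labels at a fraction at most $4/q^2$.

*Proof.* The modes of $\Psi$ have angles $(\theta,\pi-\theta)$ with $\theta=k\pi/q$, $0<k<q$. By the product-to-sum formula, such a mode is a nonzero multiple of (4) with $F(a)=\sin a\theta$. These sines are a basis of the odd $2q$-periodic functions. For $\psi_s$, take the $F$ that restricts to the indicator of $s$ on $\{1,\dots,q-1\}$.

The fractions can be computed with $(i,j)$ uniform modulo $2q$. Then $\sigma$ and $\tau$ are each uniform, and each value of $(\sigma,\tau)$ has at most two preimages. A label corresponds to at most two residues, which gives both bounds. ∎

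## V. Controllability and observability of grid graphs in arbitrary dimension

### A. An explicit control set of optimal order

For a matching $M$, put $w_M(\ell)=g_{k\ell}$ if $\{k,\ell\}\in M$ with $k<\ell$, and $w_M(\ell)=1$ otherwise.

**Theorem 5.1 (Order of the minimum).** For every grid,
$$S=\bigcup_M\{\text{nodes }i:\ i_\ell\le C_1Q\,w_M(\ell)\text{ for all }\ell\}$$
is a control set, and $2^{-r}\Gamma\le\mu(G)\le c(G)\le C\,\Gamma$.

*Proof.* Take a matching attaining $\Gamma$. On each of its pairs with $g_{k\ell}\ge2$, choose opposite coordinates in one of $g_{k\ell}-1\ge g_{k\ell}/2$ ways. Set all other coordinates to $2$. The resulting points have the same sum, which proves the lower bound.

Since $|S|\le C\Gamma$, it remains to show that $\Lambda(X_t)\subset S$. Consider a piece with matching $M$, and any index $\ell$. By Lemma 4.1, some polynomial vanishing on the piece has lexicographic leading monomial $x_\ell^e$ with $e\le Qw_M(\ell)$. Indeed, if $\ell$ is outside the blocks or last in its block, we take a polynomial in $x_\ell$ alone. Otherwise we take $x_\ell-f(x_{\ell'})$, where $\ell'>\ell$ is last in the block and $f$ is an interpolating polynomial.

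Let $i\notin S$. For each piece we can choose $\ell$ so that $e\le(i_\ell-1)/C_1$. The product of the chosen polynomials vanishes on $X_t$, and its leading monomial divides $\prod x_\ell^{i_\ell-1}$. Hence $i\notin\Lambda(X_t)$. ∎

### B. Attaining the multiplicity bound

**Theorem 5.2 (Exact minimum in arbitrary dimension).** There is a constant $C_d$ with the following property. Suppose that $\gamma\ge C_d\log(2\max g_{k\ell})$. If $d$ is odd, suppose also that no side has an odd prime factor at most $d$. Then
$$c(G)=\mu(G)=\big(1+O(1/\gamma)\big)\sum_{|M|=r}\ \prod_{\{k,\ell\}\in M}g_{k\ell}.$$

*Proof.* Assume (3), and order the directions so that $\Gamma=q_1\cdots q_r$ with $q_b=g_{2b-1,2b}$. We call the directions $2b-1,2b$ the $b$th *plane*. For even $d$ put $t_*=0$ and $\mathcal T_0=\{0\}$. For odd $d$ put $t_*=2$ and $\mathcal T_0=A_{n_d}$.

Let $S_0=\Lambda(X_{t_*})$. It contains $\Lambda(X_t)$ for all $t\in\mathcal T$, by Lemma 4.2 when $d$ is odd. We move some of its nodes so as to handle the other eigenvalues as well.

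*Step 1: the movable nodes.* Let $C_0$ be an integer that bounds $|X_t|$, $t\ne0$, for all planar grids. Call a node *far* if $i_{2b-1}+i_{2b}-1>C_0$ for all $b$. Let $U$ be the set of nodes with $i_{2b-1}=1$ and $C_0<i_{2b}<q_b$ for all $b$, and with $i_d=1$ if $d$ is odd. We claim that the set of far nodes of $\Lambda(X_t)$ is $U$ for $t\in\mathcal T_0$ and is empty otherwise.

By (A3), $i\in\Lambda(X_t)$ exactly when $t\in E_d$, where
$$E_0=\{0\},\qquad E_\ell=\{t:|(t-A_{n_\ell})\cap E_{\ell-1}|\ge i_\ell\}.$$
Let $i$ be far and $E_{2b-2}=\{0\}$. If $i_{2b-1}>1$, then $E_{2b}$ is empty. If $i_{2b-1}=1$, then $E_{2b}$ consists of the values of multiplicity at least $i_{2b}>C_0$ in the $b$th plane. This set is $\{0\}$ if $i_{2b}<q_b$ and is empty otherwise. For odd $d$, the last step gives $A_{n_d}$ if $i_d=1$ and the empty set otherwise. The claim follows.

Consequently $V_t(S_0\setminus U)=0$ for $t\in\mathcal T\setminus\mathcal T_0$. For $t\in\mathcal T_0$, consider the $|U|$ independent eigenvectors
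$$\psi_s=\psi_{s_1}\otimes\cdots\otimes\psi_{s_r},\qquad C_0<s_b<q_b,$$
multiplied by $p_{i_d}(t)$ if $d$ is odd. They vanish on $S_0\setminus U$, because a node that is not far has both labels at most $C_0$ in some plane. Since $\dim V_t(S_0\setminus U)\le|U|$, they form a basis of this space.

*Step 2: where the nodes may go.* Let the *face* be the whole grid for even $d$, and the set $i_d=1$ for odd $d$. Let $N'$ be its size. The *level* of a node in the $b$th plane is its largest label different from $q_b$. For $s$ as above, let $Z_s$ be the set of face nodes with levels $s_1,\dots,s_r$. These cells are disjoint and nonempty, and $|Z_s|\le2^rN'/\Gamma$ by Lemma 4.4.

Choose any node $\nu_s\in Z_s$ for each $s$, and put $S=(S_0\setminus U)\cup\{\nu_s\}_s$. We have $\psi_s(\nu_s)\ne0$, and $\psi_s(\nu_{s'})=0$ unless $s'\ge s$ componentwise. The evaluation matrix is triangular, so $V_t(S)=0$ for every $t\in\mathcal T$.

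*Step 3: the cells carry most of each eigenvector.* Let $v$ be the restriction of an eigenvector to the face, and fix $b$. Expand $v$ in the orthonormal modes of the face directions outside the $b$th plane. Each coefficient is a function on that plane, and it is a combination of at most $Cq_b$ planar modes. This follows from Theorem 5.1 for the directions $2b-1,2b$, together with $d$ if $d$ is odd. In the odd case we use that $q_b\ge g_{2b-1,d}$ and $q_b\ge g_{2b,d}$, by maximality of $\Gamma$.

The nodes of level at most $C_0$ form a fraction at most $C/q_b^2$ of the plane. By Lemma 2.1(4), applied to each coefficient, they contribute at most $(C/q_b)\|v\|^2$ to $\|v\|^2$. Summing over $b$, we find that the cells carry at least $\frac12\|v\|^2$ when $C_d$ is large.

*Step 4: a random choice.* Choose the $\nu_s$ independently and uniformly in their cells. We apply the matrix Chernoff bound in the way familiar from least-squares sampling [15]. Fix $t\notin\mathcal T$, and let $\Phi(i)\in\mathbb R^{X_t}$ list the values at $i$ of the modes of $V_t$, normalized on the face. By (2), the matrices $H_s=|Z_s|\Phi(\nu_s)\Phi(\nu_s)^T$ satisfy
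$$\|H_s\|\le\frac{2^rN'}{\Gamma}\cdot\frac{4^r|X_t|}{N'}\le\frac C\gamma.$$
Step 3 gives $\sum_s\mathbb EH_s\succeq\frac12I$. By (A4), $\sum_sH_s$ is singular with probability at most $|X_t|e^{-\gamma/C}$. If it is nonsingular, then $V_t(S)=0$.

The failure probabilities add up to at most $Ne^{-\gamma/C}$, which is below $1$ by (3) when $C_d$ is large. Thus some $S$ is a control set, and $c(G)\le|X_{t_*}|\le\mu(G)$.

*Step 5: the count.* For $|M|=r$, let $Y_M$ be the set of points of $X_{t_*}$ with opposite coordinates on every pair of $M$. It has $\prod_M(g_{k\ell}-1)$ elements. By Lemmas 4.1 and 4.2, these sets contain all but $O(\Gamma/\gamma)$ points of $X_{t_*}$. For $M\ne M'$, a point of $Y_M\cap Y_{M'}$ is determined by its values on a fixed set of $r-1$ pairs of $M$. So this intersection has at most $\Gamma/\gamma$ points, and the formula follows. ∎

For example, take all sides equal to a large $n$. In even dimension, $c=\mu\sim(d-1)!!\,n^{d/2}$. In odd dimension, if $n$ is a prime or a power of two, $c=\mu\sim d!!\,n^{(d-1)/2}$.

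## VI. Controllability and observability of three-dimensional grid graphs

For $d=3$ we replace both hypotheses of Theorem 5.2 by the single requirement that $\mu=\mu(G)$ be large. Write the frequencies as $(x,y,z)$, and put $g=GCD(n_1,n_2,n_3)$ and $\omega=e^{2\pi\mathrm i/3}$.

### A. Lines, the circle and columns of nodes

For real $t$, define the *lines*
$$Y_{12}=\{(u,-u,t):u\in B_{g_{12}}\},\quad Y_{13}=\{(-u,t,u):u\in B_{g_{13}}\},\quad Y_{23}=\{(t,-u,u):u\in B_{g_{23}}\}.$$
The line $Y_{12}$ lies in $X_t$ if $t\in A_{n_3}$ and is disjoint from it otherwise. The other two behave in the same way. The *circle* $W$ is the set of points of $X_0$ of the form
$$(\bar\omega w+\omega/w,\ \ \omega w+\bar\omega/w,\ \ w+1/w),\qquad|w|=1.$$
Three unit vectors with zero sum form an equilateral triangle. So, by Lemma 4.1, $X_t$ consists of the lines it contains, the circle if $t=0$, and $O(1)$ further points.

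Apart from at most three excluded values, the parameters of $W$ are the solutions of
$$(\bar\omega w)^{2n_1}=(\omega w)^{2n_2}=w^{2n_3}=1.$$
These equations imply $3\mid n_kn_\ell$ for each pair $k\ne\ell$, so at least two sides are divisible by $3$. Conversely, $w=1$, $\bar\omega$ or $\omega$ is a solution when $3$ divides $g_{12}$, $g_{13}$ or $g_{23}$, respectively. The solutions then form a coset of the $2g$th roots of unity. Hence $|W|=2g-O(1)$ and $w^{6g}=1$.

The set $X_2$ contains all three lines, and $X_0$ contains one line for each even side. If exactly $n_2$ and $n_3$ are even, then $g_{23}\ge2g$. It follows that
$$\mu=g_{12}+g_{13}+g_{23}+2\chi g+O(1),\tag{5}$$
where $\chi=1$ if all sides are even and at least two are divisible by $3$, and $\chi=0$ otherwise.

A *column* of height $h$ over $[i,j]$ is the set $\{[i,j,k]:1\le k\le h\}$.

**Lemma 6.1 (Columns).** If $\mu$ is large, the directions can be ordered so that $q:=g_{12}\ge\mu^{1/4}$ and some union $S_0$ of at most four columns satisfies
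$$|S_0|\le\mu-q+O(1),\qquad\dim V_t(S_0)\le|X_t\cap Y_{12}|+O(q^{1/4})\quad\text{for all }t.$$

*Proof.* Call the grid *circular* if $W\ne\emptyset$ and $g\ge\mu^{1/4}$. If it is not circular, make $g_{12}$ the largest of the $g_{k\ell}$. Then $q\ge\mu/C$ and $|W|=O(q^{1/4})$. If it is circular, put the odd sides first. Then $q\ge g\ge\mu^{1/4}$.

Set $h=0$, except in the *mixed case*, where the grid is circular and exactly $n_2,n_3$ are even. There we arrange that $3\mid n_2$, and we set $h=g$ if $3\mid n_1$ and $h=2g$ otherwise. In these two subcases $g_{23}$ is a multiple of $2g$ and of $6g$, respectively. So in all cases $\alpha=g_{13}$ and $\beta=g_{23}-h$ are positive multiples of $g$, with $\beta\ge h$. Choose $\rho\in\{\beta+1,\beta+2\}$ with $3\nmid\rho-1$.

Let $S_0$ consist of the following columns:

- height $\max(\alpha,\beta)$ over $[1,1]$ and height $\min(\alpha,\beta)$ over $[2,1]$;
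- in the mixed case, height $h$ over $[1,\rho+1]$;
- if the grid is circular with all sides even, height $g$ over $[3,1]$ and over $[4,1]$.

They fit in the grid when $\mu$ is large, and (5) gives the bound on $|S_0|$.

Say that a space of polynomials *covers* a finite set if its restriction to the set has codimension $O(1)$. We use two facts. If $z$ is injective on a set of $m$ points, then polynomials in $z$ whose degrees include all but $O(1)$ of $0,\dots,m-1$ cover it. If a space covers $Y$, and its elements vanishing on $Y$ cover $Y'$, then it covers $Y\cup Y'$.

By Lemma 2.1(2), it suffices to show that $\mathcal F=\mathcal F(S_0)$ covers $Y_{13}\cup Y_{23}$ for every $t$, and covers $X_0\setminus Y_{12}$ in the circular case. We compute on the plane $x+y+z=t$.

*The two lines.* Suppose $\alpha\ge\beta$. The powers $z^j$, $j<\alpha$, cover $Y_{13}$. The functions $(y-t)z^j=-(x+z)z^j$, $j<\beta-1$, and $(p_{\rho+1}(y)-p_{\rho+1}(t))z^j$, $j<h$, belong to $\mathcal F$ and vanish on $Y_{13}$. On $Y_{23}$ they have degrees $1,\dots,\beta-1$ and $\rho,\dots,\rho+h-1$ in $z$, so they cover it.

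Suppose $\alpha<\beta$. Then $z^j$, $j<\beta$, and $p_{\rho+1}(y)z^j$, $j<h$, cover $Y_{23}$. The functions $(x-t)z^j$, $j<\alpha$, vanish there and cover $Y_{13}$.

*The circle, with $n_1,n_2$ odd.* Only $W$ has to be covered. The functions $z^j$ and $xz^j$, $j<g-1$, span a space containing all trigonometric polynomials in $\arg w$ of degree at most $g-2$. These interpolate at any $2g-3$ points, so they cover $W$.

*The circle, with all sides even.* Multiply the functions just used by $xy=-x(x+z)$. The products lie in $\mathcal F$ and vanish on both lines. They cover $W$, because $xy$ has $O(1)$ zeros there.

*The circle, in the mixed case.* We must cover $Y_{13}\cup W$. The powers of $z$ cover $Y_{13}$. Put $f(y)=p_{\rho+1}(y)-p_{\rho+1}(0)$. The functions $yz^j$, $j<g-1$, and $f(y)z^j$, $j<h$, lie in $\mathcal F$ and vanish on $Y_{13}$. We show that they cover $W$.

Split $W$ according to $\eta=w^\beta$, which is a sixth root of unity. The identity
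$$p_{\rho+1}(u+1/u)=\frac{u^{\rho+1}+u^{-\rho}}{u+1},\qquad u=\omega w,$$
shows that on each part $f(y)/y$ agrees, where $y\ne0$, with a rational function $R_{\eta,\omega}(w)$ of bounded degree. This function satisfies
$$R_{\eta,\omega}(w)\sim\eta\,\omega^{\rho-1}w^{\rho-\beta-1}\qquad(w\to\infty).$$
In particular, $f(y)$ has $O(1)$ zeros on $W$.

If $3\nmid n_1$, then $w^{2g}=\omega^{2g}\ne1$ on $W$. So $w$ and $1/w$ are never both parameters, and $z$ is injective on $W$. The functions $f(y)z^j$, $j<2g$, then cover $W$.

If $3\mid n_1$, then $w^{2g}=1$, and $z$ has at most $g+1$ fibers, each contained in a pair $\{w,1/w\}$. The values of $f(y)/y$ on such a pair are $R_{\eta,\omega}(w)$ and $R_{\eta,\bar\omega}(w)$. These rational functions differ, because $3\nmid\rho-1$. So $y$ and $f(y)$ span all functions on each fiber, with $O(1)$ exceptions. Their multiples by $z^j$, $j<g-1$, therefore cover $W$. ∎

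### B. Supports of the eigenvectors on a face

We now identify eigenvectors with their restrictions to the face $i_3=1$, extended to $\mathbb Z^2$. On this face we use the labels and the space $\Psi$ of Section IV-C, with $q=g_{12}$. Note that $\Psi\subset V_t$ for $t\in A_{n_3}$.

Let $D_1v(i,j)=v(i+1,j)+v(i-1,j)$, define $D_2$ in the same way in the second variable, and put $D=D_1+D_2$. The operators $D_1$ and $D_2$ multiply a mode by $x$ and by $y$. Hence $Dv=0$ exactly when $v\in\Psi$.

**Lemma 6.2 (Supports).** Let $q$ be large, and let $\Sigma$ be a set of at most $q^{1/3}$ labels that contains $0$ and $q$. Let $0\ne v\in V_t$.

1. The vector $v$ is nonzero at some face node with a label outside $\Sigma$.
2. If $t\ne0$ and $v\notin\Psi$, then $Dv\ne0$ at some point for which $\langle\sigma\pm1\rangle$ and $\langle\tau\pm1\rangle$ are four distinct labels outside $\Sigma$.

*Proof.* The circle satisfies $x^2+xy+y^2=3$. So some nonzero polynomial $R(x,y)$ of bounded degree vanishes on $X_t$, and $R(D_1,D_2)v=0$.

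Suppose that statement 1 fails. Since $2i=\sigma-\tau+1$ and $2j=\sigma+\tau+1$, each of $i$ and $j$ takes at most $4q^{2/3}$ residues modulo $q$ on the support of $v$. Thus $v$ vanishes on periodic families of horizontal and vertical strips wider than $2\deg R$. These strips cut the plane into rectangles, and the restriction of $v$ to each rectangle is again annihilated by $R(D_1,D_2)$. This gives a nonzero solution with finite support. That is impossible, because a product of nonzero Laurent polynomials is nonzero.

For statement 2, note that $X_t\setminus Y_{12}$ lies in $O(1)$ planes of the form $x=a$ or $y=a$. So $Dv\ne0$ is annihilated by a product of $O(1)$ operators $D_1-a$ and $D_2-a$. Apply them in turn, and let $\tilde v$ be the last nonzero function obtained. It satisfies a three-term recurrence in one direction, so on some line parallel to an axis it has no two consecutive zeros. Every point of this line is therefore within distance $C$ of the support of $Dv$.

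Along the line, $\sigma$ and $\tau$ move monotonically in unit steps. Among $2q$ consecutive points, only $O(|\Sigma|)$ have a label within $C+1$ of $\Sigma$. Hence $Dv\ne0$ at a point whose labels are both at distance at least $2$ from $\Sigma$. The four neighboring labels lie outside $\Sigma$. They are distinct, because $0,q\in\Sigma$ and $\sigma,\tau$ have opposite parity. ∎

### C. Attaining the multiplicity bound

**Theorem 6.3 (Exact minimum in dimension three).** There is an absolute constant $\mu_0$ such that every three-dimensional grid with $\mu(G)\ge\mu_0$ satisfies $c(G)=\mu(G)$.

*Proof.* Assume (3), and start from $S=S_0$ as in Lemma 6.1. Then $N\le Cq^{24}$.

Choose one representative of each class of algebraic conjugates in $\mathcal T$. By Lemma 2.1(3), these are the only elements of $\mathcal T$ that we need to treat. The class of $2\cos\theta$ is determined by the order of $e^{\mathrm i\theta}$. So, by the divisor bound (A6), the number of representatives is $K=q^{o(1)}$. Let $\mathcal A$ be the set of representatives in $A_{n_3}$, which contains $2$, and let $\mathcal B$ be the set of the others. We establish and then preserve the inequality
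$$|S|+\dim V_t(S)\le\mu\qquad(t\in\mathcal A).\tag{6}$$

*Step 1: trimming the columns.* Initially (6) fails by at most $O(q^{1/4})$. If it fails for $t$, the polynomials attached to the nodes of $S$ are linearly dependent on $X_t$. Multiply a dependence by the largest power of $z$ that keeps it within $\mathcal F(S)$. The new dependence involves the top node of some column, and we delete that node. This lowers the left side of (6) for $t$ and raises it for no other value.

After $O(Kq^{1/4})$ deletions, (6) holds and $S$ is still a union of at most four columns. From now on we add only face nodes.

Let $\Psi_S$ be the subspace of $\Psi$ vanishing on the face nodes of $S$. Every node of $S$ lies over one of these, so $V_t(S)\cap\Psi=\Psi_S$ for $t\in\mathcal A$. Since $\dim\Psi_S\ge q-5$, we have
$$\delta_t:=\dim V_t(S)-\dim\Psi_S=O(Kq^{1/4})\quad(t\in\mathcal A),\qquad\dim V_t(S)=O(Kq^{1/4})\quad(t\in\mathcal B).$$

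Call a face node *free* if some element of $\Psi_S$ is nonzero there. Adding a free node preserves (6) and every $\delta_t$. Let $\Sigma$ consist of $0$, $1$, $q$ and the labels of the current face nodes of $S$. A node with a label $s\notin\Sigma$ is free, because $\psi_s\in\Psi_S$.

The steps below use $O(K^4q^{1/4}+\log N)$ labels in total. This is less than $q^{1/3}$ when $\mu_0$ is large, so Lemma 6.2 applies throughout.

*Step 2: the eigenspaces that do not contain $\Psi$.* By Lemma 6.2(1), we can add $O(K^2q^{1/4})$ free nodes so that $V_t(S)=0$ for all $t\in\mathcal B$.

For $t\notin\mathcal T$ we have $\dim V_t\le C$. By Lemma 2.1(4), a nonzero element of $V_t$ is then nonzero on a fraction at least $1/C$ of the face. The nodes that are not free form a fraction at most $4|\Sigma|^2/q^2=o(1)$. By averaging, some free node lowers $\sum_{t\notin\mathcal T}\dim V_t(S)$ by a fixed positive proportion. This sum is at most $N$, so it vanishes after $O(\log N)$ additions.

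*Step 3: chains.* Call $t\in\mathcal A$ *active* if $\delta_t>0$. While there is an active value, we perform a round that lowers all positive $\delta_t$ by one.

For $0<s<q$, fix a face node $u_s$ with labels $\{s,0\}$ if $s$ is odd and $\{s,1\}$ if $s$ is even. Begin the round by going through the $u_s$ with $s\in\Sigma$ and adding each one that is free. This leaves $\Sigma$ unchanged and gives $\Psi_S=\operatorname{span}\{\psi_s:s\notin\Sigma\}$. For each active $t$, choose $v_t\in V_t(S)\setminus\Psi$.

A *chain* is a sequence of face nodes $\nu_1,\dots,\nu_{m+1}$, $m\ge1$, in which $\nu_a$ has labels $s_{a-1}$ and $s_a$. We require that $s_0,s_{m+1}\in\Sigma$, and that $s_1,\dots,s_m$ be distinct and outside $\Sigma$. Given $v$, exactly one $\psi\in\operatorname{span}\{\psi_{s_1},\dots,\psi_{s_m}\}$ agrees with $v$ at $\nu_1,\dots,\nu_m$. Its function $F$ in (4) is computed along the chain by
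$$F(s_0)=0,\qquad F(s_a)=\pm F(s_{a-1})\pm v(\nu_a),\tag{7}$$
with signs determined by $\nu_a$. The *residue* of $v$ is $(v-\psi)(\nu_{m+1})$.

Suppose that a chain gives every $v_t$ a nonzero residue, and add its nodes in order. The first $m$ are free. The last one leaves $\Psi_S$ unchanged and lowers $\dim V_t(S)$ for every active $t$. So each positive $\delta_t$ drops by one, and (6) is preserved for the active values. It then holds for the other values in $\mathcal A$ too, since their spaces $V_t(S)=\Psi_S$ are no larger.

*Step 4: one chain for all active values.* We build a chain from an initial part and a series of switches.

The initial part joins $\Sigma$ to a label $s\notin\Sigma$. If $0$ is not active, take any such $s$ and the initial part $(u_s)$.

If $0$ is active, subtract an element of $\Psi_S$ from $v_0$ so that $v_0$ vanishes at all $u_s$ with $s\notin\Sigma$. By Lemma 6.2(1), $v_0(\nu)\ne0$ at some node $\nu$ with labels $s\notin\Sigma$ and $s'$. We keep two candidate initial parts. The first is $(u_s)$. The second is $(\nu)$ if $s'\in\Sigma$, and $(u_{s'},\nu)$ otherwise. For $v_0$, recursion (7) gives $F(s)=0$ with the first and $F(s)\ne0$ with the second. So, for any common continuation, at least one of them gives $v_0$ a nonzero residue.

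A *switch* is centered at a point $(i,j)$ for which $\langle\sigma\pm1\rangle$ and $\langle\tau\pm1\rangle$ are distinct. It joins the label $\langle\sigma-1\rangle$ to $\langle\sigma+1\rangle$ by either of two routes. The first uses $(i,j-1)$ and $(i+1,j)$, passing through $\langle\tau-1\rangle$. The second uses $(i-1,j)$ and $(i,j+1)$, passing through $\langle\tau+1\rangle$. By (4), they impose, respectively,
$$F(\sigma+1)-F(\sigma-1)=(-1)^j\big(v(i+1,j)+v(i,j-1)\big),$$
$$F(\sigma+1)-F(\sigma-1)=-(-1)^j\big(v(i-1,j)+v(i,j+1)\big).$$
The left sides are the same, and the right sides differ by $(-1)^jDv(i,j)$.

For each active $t\ne0$, apply Lemma 6.2(2) repeatedly to obtain $9K^2$ switches with $Dv_t\ne0$ at their centers. Each time, avoid $\Sigma$ and all labels chosen so far. Starting from $s$, connect all the switches in series. Two labels of opposite parity are joined by one node. Two labels of equal parity are joined by two nodes through an unused label. Close the chain at its last label $s''$ with $u_{s''}$.

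Fix the initial part. By (7), changing the route at one switch changes the residue of $v$ by $\pm Dv$ at its center, with a sign that does not depend on the other routes. Choose all routes independently and uniformly. For each active $t\ne0$, (A5) shows that the residue of $v_t$ vanishes with probability at most $1/(3K)$.

There are at most $K$ such values and at most two initial parts. So some choice of routes makes all these residues nonzero for both initial parts. If $0$ is active, we then select the initial part that works for $v_0$. This gives the chain required in Step 3.

*Step 5: completion.* Each round uses $O(K^3)$ labels, and after $O(Kq^{1/4})$ rounds all $\delta_t$ vanish. Together with Step 2, this confirms the label count announced in Step 1. Finally, add free nodes until $\Psi_S=0$, which does not require Lemma 6.2. Then $V_t(S)=0$ for all $t$, and (6) gives $|S|\le\mu$. ∎

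**Corollary 6.4 (Formulas).** With $\chi$ as in (5), every three-dimensional grid satisfies
$$c(G)=g_{12}+g_{13}+g_{23}+2\chi g+O(1).$$
If no side is divisible by $3$ and $\max g_{k\ell}$ exceeds an absolute constant, then
$$c(G)=g_{12}+g_{13}+g_{23}-3.$$

*Proof.* For $\mu\ge\mu_0$, the first formula follows from Theorem 6.3 and (5). For $\mu<\mu_0$, both sides are bounded by Theorem 5.1. If no side is divisible by $3$, Lemma 4.2 gives $|X_t|\le|X_2|=g_{12}+g_{13}+g_{23}-3$ for $t\in\mathcal T$. All other multiplicities are bounded, so the second formula follows from Theorem 6.3. ∎

## VII. Conclusions

The number of nodes needed to control or observe a grid is determined, up to a factor depending on the dimension, by a maximum-weight matching of the greatest common divisors of its sides. This number equals the largest eigenvalue multiplicity for all three-dimensional grids with large enough multiplicity, and in every dimension under the hypotheses of Theorem 5.2. Whether $c(G)=\mu(G)$ holds for every grid is left open.

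## Appendix: Previous results used in the proofs

**(A1) Mann [9].** If $m$ roots of unity satisfy a linear relation with nonzero rational coefficients and no proper nonempty subsum vanishes, then the order of the ratio of any two of them divides the product of the primes up to $m$.

**(A2) Conway and Jones [10, Theorem 7].** Let $0<\theta<\theta'<\pi/2$ be rational multiples of $\pi$ with irrational cosines. If a nontrivial rational combination of $\cos\theta$ and $\cos\theta'$ is rational, then $(\theta,\theta')=(\pi/5,2\pi/5)$.

**(A3) Lexicographic standard monomials [11], [12].** Let $X\subset\mathbb R^d$ be finite, and use the lexicographic order with $x_1\succ\cdots\succ x_d$. Let $\Lambda(X)$ be the set of positive integer vectors $i$ for which $\prod x_\ell^{i_\ell-1}$ is not the leading monomial of any polynomial vanishing on $X$. These monomials form a basis of $\mathbb R^X$, and $\Lambda(X)$ is closed under decreasing a coordinate. Moreover, $[i',i_d]\in\Lambda(X)$ if and only if $i'\in\Lambda(\{x':(x',u)\in X\})$ for at least $i_d$ values of $u$. In dimension zero, $\Lambda(X)$ is nonempty exactly when $X$ is.

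**(A4) Matrix Chernoff bound [13, Theorem 1.1].** Let $H_s$ be finitely many independent random positive semidefinite $m\times m$ matrices with $\|H_s\|\le R$ and $\sum\mathbb EH_s\succeq aI$. Then $\sum H_s$ is singular with probability at most $me^{-a/R}$.

**(A5) Erdős [14].** Given $m$ nonzero real numbers, the sum of a uniformly random subfamily takes any prescribed value with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.

**(A6) The classical divisor bound.** An integer $n$ has $n^{o(1)}$ divisors as $n\to\infty$.

## References

[1] G. Notarstefano and G. Parlangeli, "Controllability and observability of grid graphs via reduction and symmetries," *IEEE Trans. Automat. Control* 58 (2013), 1719–1731; arXiv:1203.0129.

[2] G. Parlangeli and G. Notarstefano, "On the reachability and observability of path and cycle graphs," *IEEE Trans. Automat. Control* 57 (2012).

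[3] T. Li, R. Zhang, Z. Liu, Z. Zou and X. Hu, "Controllability of networked multiagent systems based on linearized Turing's model," arXiv:2310.17363.

[4] M. Nabi-Abdolyousefi and M. Mesbahi, "On the controllability properties of circulant networks," *IEEE Trans. Automat. Control* 58 (2013).

[5] A. Chapman, M. Nabi-Abdolyousefi and M. Mesbahi, "Controllability and observability of network-of-networks via Cartesian products," *IEEE Trans. Automat. Control* 59 (2014).

[6] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.* 1 (2014).

[7] Z. Yuan, C. Zhao, Z. Di, W.-X. Wang and Y.-C. Lai, "Exact controllability of complex networks," *Nature Commun.* 4 (2013).

[8] B. Xie, Y. Zhao and Y. Zhao, "On the multiplicity of the eigenvalues of discrete tori," arXiv:2411.18874.

[9] H. B. Mann, "On linear relations between roots of unity," *Mathematika* 12 (1965).

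[10] J. H. Conway and A. J. Jones, "Trigonometric diophantine equations (On vanishing sums of roots of unity)," *Acta Arith.* 30 (1976).

[11] L. Cerlienco and M. Mureddu, "From algebraic sets to monomial linear bases by means of combinatorial algorithms," *Discrete Math.* 139 (1995).

[12] B. Felszeghy, B. Ráth and L. Rónyai, "The lex game and some applications," *J. Symbolic Comput.* 41 (2006).

[13] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* 12 (2012).

[14] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.* 51 (1945).

[15] A. Cohen, M. A. Davenport and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.* 13 (2013).
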